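# The Exact Impact of Depth on Gradient Confusion in Networks with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how strongly the gradients of two training points can conflict in a deep network whose weight matrices have operator norm at most one. For $N$ random points on the unit sphere in $\mathbb R^d$, Sankararaman et al. (2020) bounded this *gradient confusion* by $O(\beta^3\sqrt{\log N/d})$ at depth $\beta$. We find its worst-case value for smooth activations, up to absolute constants, jointly in the depth, width, dimension and sample size. For fixed $N$, confusion is guaranteed to stay bounded up to depth $d^{2/5}$, compared with $d^{1/6}$ from the earlier bound. An explicit ELU network shows that the exponent $2/5$ is optimal. We also find the sharp bound over a ball of weights. For ReLU, we construct networks with orthogonal weights whose confusion has the largest possible order, however large $d$ is.

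## 1 Introduction

A step of stochastic gradient descent (SGD) on one example can undo progress on another. Sankararaman et al. (2020) measure this by the most negative inner product between two per-example gradients, and show that it bounds the noise floor of SGD. They then bound this quantity for networks whose weight matrices have norm at most one. The bound deteriorates with depth, which they take as an explanation of why deep networks are hard to train.

An upper bound cannot show that depth creates confusion. It also leaves open whether its exponent, or its independence of the activation, reflects the networks or only the proof. We settle these questions with matching upper and lower bounds.

**Our contributions.** All proofs are in the appendix.

- We find the worst-case confusion for smooth activations (section 3). For width at least $d$ and depth $\beta\le\sqrt{d/\log N}$, it has order
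$$\beta\sqrt{\frac{\log N}{d}}+\frac{\beta^5\log N}{d^2}.$$
- We extend the result to a ball of weights (section 4). In high dimension, confusion is guaranteed to stay below $\eta$ up to a radius of order $\eta/\beta^{3/2}$, and no further.
- We show that the known depth-independent bound for orthogonal linear networks holds for all odd smooth activations, without orthogonality. It fails for ReLU and ELU, even with orthogonality (section 5).
- We show what changes for arbitrary labels and for uncentered activations (section 6).

## 2 Gradient confusion

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_j$ for a coordinate of $x$. The letters $c,C$ denote positive absolute constants, which $\lesssim$ and $\gtrsim$ hide. A parameter is *large* if it exceeds a suitable absolute constant.

**Setting.** We follow section 5 of Sankararaman et al. (2020). The data are $N\ge3$ independent uniform points on the unit sphere in $\mathbb R^d$, with $d\ge2$. Labels come from a 1-Lipschitz function $\mathcal C$ with values in $[-1,1]$. The network is
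$$h_{-1}=x,\qquad z_p=W_ph_{p-1},\qquad h_p=\sigma(z_p)\qquad(0\le p\le\beta).$$
Its output $g=h_\beta$ is a scalar, and each hidden layer has at most $\ell$ neurons. The weights $W=(W_0,\dots,W_\beta)$ are fixed before the data are drawn. They are *small* if $\|W_p\|\le1$ for all $p$.

The loss $f_x$ is either $\frac12(g(x)-\mathcal C(x))^2$ or $\log(1+e^{-\mathcal C(x)g(x)})$. Results hold for both unless stated otherwise.

We call $\sigma$ *regular* if $\sigma(0)=0$, $|\sigma'|\le1$, and $\sigma'$ is 1-Lipschitz. Examples are the identity, tanh, and the ELU of Clevert et al. (2016), which equals $t$ for $t\ge0$ and $e^t-1$ for $t<0$. The earlier work also admits ReLU and the sigmoid, which we treat separately.

**Definition.** The gradient confusion $\eta(W)$ is the least $\eta\ge0$ such that $\langle\nabla_Wf_x,\nabla_Wf_y\rangle\ge-\eta$ for all distinct data points $x,y$.

**Where confusion comes from.** Let $b_p=\partial g/\partial z_p$ and $\zeta=\partial f_x/\partial g$. Since $\nabla_{W_p}f_x=\zeta b_ph_{p-1}^\top$,
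$$\langle\nabla f_x,\nabla f_y\rangle=\zeta(x)\zeta(y)H(x,y),\qquad H(x,y)=\sum_{p=0}^{\beta}\langle b_p(x),b_p(y)\rangle\,\langle h_{p-1}(x),h_{p-1}(y)\rangle.\tag{1}$$
For small weights and a regular or ReLU activation, $\|h_p\|,\|b_p\|\le1$ and $|\zeta|\le2$. Hence $\eta(W)\le4(\beta+1)$.

In high dimension, $\langle h_p(x),h_p(y)\rangle$ is close to $\|\mu_p\|^2$, where $\mu_p=\mathbb E\,h_p(x)$. To exceed the random fluctuations around this value, a network must build a large mean feature and also send opposite backward signals to nearly orthogonal inputs. Each task requires curvature, which a smooth network acquires only through depth.

## 3 Effect of depth and width under small weights

Define
$$s=\min\Big\{1,\sqrt{\tfrac{\log N}{d}}\Big\},\qquad \omega=\min\Big\{1,\sqrt{\tfrac{\ell}{d}}\Big\},\qquad M=\omega\min\Big\{1,\tfrac{\beta}{\sqrt d}\Big\},$$
and
$$\Gamma_1=s+\beta s(\omega+s),\qquad \Gamma_2=\beta M^2\min\{1,\beta^2s^2\}.$$
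The term $\Gamma_1$ accounts for fluctuations of the features. In $\Gamma_2$, the factor $M$ is the order of the largest achievable mean feature. The last factor measures how far the backward signals can oppose each other.

**Theorem 1.** *For every regular activation and all small weights, $\eta(W)\le C(\Gamma_1+\Gamma_2)$ with probability at least $1-1/N$.*

**Theorem 2.** *Let $\sigma$ be the ELU and $\mathcal C\equiv-1$. For all large $\beta,\ell,d,N$, there are small weights with $\eta(W)\ge c(\Gamma_1+\Gamma_2)$ with probability at least $0.9$.*

No relation between the four parameters is required. For $\ell\ge d$ and fixed $N$, the worst-case confusion per layer passes through three regimes.

| Depth | Order of worst-case $\eta(W)/\beta$ |
|---|---|
| $\beta\le d^{3/8}$ | $d^{-1/2}$, as in a linear network |
| $d^{3/8}\le\beta\le d^{1/2}$ | $\beta^4/d^2$ |
| $\beta\ge d^{1/2}$ | $1$, the maximum possible |

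Define the *critical depth* as the largest depth at which every network with small weights has $\eta(W)\le1$ with probability at least $1/2$. Here the width is unrestricted, $N$ is large and fixed, and $d\to\infty$. By theorems 1 and 2, the critical depth has order $d^{2/5}$ for the ELU, and at least this order for every regular activation.

The network attaining $\Gamma_2$ has three stages. The first builds a mean feature from the even part of the iterated ELU. The last computes a smoothed absolute value of one input coordinate, so that the backward signal takes the sign of that coordinate. The middle stage carries the mean forward and the sign backward, and (1) collects their product at each of its layers.

## 4 A more general result on a ball of weights

SGD moves the weights in a data-dependent way, which calls for a uniform bound. Let $\mathcal B_r=\{W':\sum_p\|W'_p-W_p\|_F^2\le r^2\}$.

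**Theorem 3.** *Let $0\le r\le\beta^{-1/2}$, and put*
$$\rho=s+r\sqrt\beta,\qquad \Gamma(r)=\beta\rho+\beta\min\{1,\beta^2/d\}\min\{1,\beta^2\rho^2\}.$$

1. *For every regular activation and all small weights $W$, of any width, $\sup_{W'\in\mathcal B_r}\eta(W')\le C\,\Gamma(r)$ with probability at least $1-1/N$.*
2. *For the ELU, $\mathcal C\equiv-1$ and large $\beta,d,N$, there are small weights $W$, of some finite width, for which this supremum is at least $c\,\Gamma(r)$ with probability at least $0.9$.*

For a tolerance $\eta\le c\beta$ and $d\to\infty$, the largest safe radius therefore has order $\eta/\beta^{3/2}$. The corollary in section 5 of Sankararaman et al. (2020) allows the radius $\eta/(16\beta)$, and cannot hold as stated. With $\eta=1$, a ball of that radius can contain weights of confusion $c\sqrt\beta$, however large $d$ is.

## 5 Orthogonal weights do not prevent high confusion

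The term $\Gamma_2$ exploits two features of the ELU: it is asymmetric, and its second derivative jumps where its slope is one. Removing either raises the critical depth.

**Theorem 4.** *Let $\sigma$ be regular. Suppose that $\sigma$ is odd, or that $\sigma\in C^3$, $|\sigma'''|\le1$ and $\beta\le d^{2/3}$. Then for all small weights, $\eta(W)\le C\beta s$ with probability at least $1-1/N$.*

*Conversely, if $\sigma'(0)=1$, $\mathcal C\equiv-1$ and $\beta,d,N$ are large, some network with small weights has $\eta(W)\ge c\beta s$ with probability at least $0.9$.*

In particular, tanh has critical depth of order $d^{1/2}$.

Section 6 of Sankararaman et al. (2020) obtains confusion $O(s)$ for orthogonal linear networks whose output is multiplied by $(2\beta)^{-1/2}$. This rescaling divides $H$ by $2\beta$. Our proof for odd activations uses nothing about $\zeta$ except $|\zeta|\le2$, so it gives the same $O(s)$ bound for all odd regular activations and all small weights. On the other hand, orthogonality alone is not enough.

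**Theorem 5.** *Let $d,N$ be large and $\mathcal C\equiv-1$. Suppose that $\sigma$ is the ReLU and $\beta\ge C$, or that $\sigma$ is the ELU and $\beta\ge C\sqrt d$. There are orthogonal $d\times d$ matrices $W_0,\dots,W_{\beta-1}$ and a unit row $W_\beta$ such that, with probability at least $0.9$, two per-example gradients have inner product at most $-c\beta$ and cosine similarity at most $-c$.*

Thus no bound for ReLU can decay with $d$, although ReLU is listed among the activations covered by the earlier small-weights theorem. The proof of that theorem needs $\sigma'$ to be Lipschitz.

## 6 Alternate assumptions

A Lipschitz label is nearly constant on most of the sphere, so it is natural to drop that condition. One may also ask whether $\sigma(0)=0$ is needed.

**Proposition 6.**

1. *If $\mathcal C$ may be any measurable function into $[-1,1]$, theorems 1 and 2 hold with $\beta M^2$ in place of $\Gamma_2$, for a suitable $\mathcal C$ in theorem 2. The critical depth of the ELU then has order $d^{1/3}$.*
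2. *For the sigmoid, the square loss and large $d,N$, there are small weights and a 1-Lipschitz label with $\eta(W)\ge c\ell s^2$ with probability at least $0.9$.*

The second part rules out any width-independent bound for the sigmoid.

## 7 Related work

**Gradient confusion.** The definition, the setting and the use of concentration on the sphere come from Sankararaman et al. (2020). Khaled and Richtárik (2020) compare the condition with other assumptions on gradient noise. We know of no earlier lower bound, or improved upper bound, under the small-weights assumption.

**Random networks.** The function $H$ is the tangent kernel of Jacot et al. (2018). Correlations between features or gradients have been studied for Gaussian weights (Balduzzi et al., 2017; Fan and Wang, 2020) and random orthogonal weights (Day et al., 2023). Our weights are arbitrary, and only the data are random.

**Techniques.** Layerwise bounds on the input Hessian appear in Singla and Feizi (2020), Dombrowski et al. (2022) and Srinivas et al. (2022). Lemma A.2 uses a recursion of the same kind. Vardi et al. (2022) use the even part $\sigma(t)+\sigma(-t)$ to separate ReLU from smooth activations in sample complexity. Mirrored pairs of neurons appear in the "looks linear" initialization of Balduzzi et al. (2017). The blocking argument in lemma B.4 follows Montgomery-Smith (1990).

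## 8 Discussion

Depth does create gradient confusion in networks with small weights, and the activation decides when. The critical depth is bounded for ReLU, has order $d^{2/5}$ for the ELU, and has order $d^{1/2}$ for tanh.

These are worst-case results. They do not show that SGD visits the weights we construct, or that it runs slowly there. They do limit what can be deduced from norm bounds alone. By (5) below, changing an output by a constant requires a radius $r\gtrsim\beta^{-1/2}$, and at that radius theorem 3 already permits confusion of order $\beta$. A proof that confusion stays low throughout training must use more information about the initialization or the trajectory.

## References

- Balduzzi, Frean, Leary, Lewis, Ma and McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? ICML, 2017.
- Clevert, Unterthiner and Hochreiter. Fast and accurate deep network learning by exponential linear units (ELUs). ICLR, 2016.
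- Day, Kahn and Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765, 2023.
- Dombrowski, Anders, Müller and Kessel. Towards robust explanations for deep neural networks. Pattern Recognition, 2022.
- Fan and Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
- Jacot, Gabriel and Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- Khaled and Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.
- Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.
- Sankararaman, De, Xu, Huang and Goldstein. The impact of neural network overparameterization on gradient confusion and stochastic gradient descent. ICML, 2020. arXiv:1904.06963.
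- Singla and Feizi. Second-order provable defenses against adversarial attacks. ICML, 2020.
- Srinivas, Matoba, Lakkaraju and Fleuret. Efficient training of low-curvature neural networks. NeurIPS, 2022.
- Vardi, Shamir and Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.

# Appendix

Appendix A proves two helper lemmas and then the results of the main text. Appendix B contains the facts about the sphere and the ELU that these proofs use.

Throughout, $\sigma^n$ is the $n$-fold composition of $\sigma$, $\psi_n(t)=\sigma^n(t)+\sigma^n(-t)$, and $v_p=\zeta b_p$. Note that $s\ge d^{-1/2}$.

## A Missing proofs

### A.1 Helper lemmas

**Lemma A.1.** *Let the weights be small, and let each neuron use a 1-Lipschitz activation vanishing at zero. With probability at least $1-1/(2N)$, all distinct data points satisfy*
$$|\langle x,y\rangle|\lesssim s,\qquad \sum_{p=0}^{\beta-1}\big|\langle h_p(x),h_p(y)\rangle-\|\mu_p\|^2\big|\lesssim\beta s(\omega+s).\tag{2}$$

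*Proof.* Each $h_p$ is 1-Lipschitz and satisfies $\|h_p(y)\|\le\|W_0y\|$. Also $\mathbb E\|W_0y\|^2=\|W_0\|_F^2/d\le\omega^2$, so $\|\mu_p\|\le\omega$. Lemma B.1 gives $\|W_0y\|\le\omega+Cs$ and $|\langle x,y\rangle|\le Cs$, each with failure probability at most $N^{-6}$.

For fixed vectors $u_p$ of norm at most $R$, the function
$$x\mapsto\sum_{p<\beta}|\langle h_p(x)-\mu_p,u_p\rangle|$$
is $\beta R$-Lipschitz. By lemma B.1, its mean is at most $C\beta R/\sqrt d$, and it is at most $C\beta Rs$ except with probability $N^{-6}$. Apply this to both terms of
$$\langle h_p(x),h_p(y)\rangle-\|\mu_p\|^2=\langle h_p(x)-\mu_p,h_p(y)\rangle+\langle h_p(y)-\mu_p,\mu_p\rangle,$$
conditioning on $y$ for the first. A union bound over at most $4N^2$ events finishes the proof. ∎

**Lemma A.2.** *Let $\sigma$ be regular and the weights small. Put $K=\beta+1$. If $\sigma\in C^3$ and $|\sigma'''|\le1$, one may instead take $K=\sqrt{2(\beta+1)}$. Then*
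$$\|\mu_p\|\le\omega\min\{1,K/(2\sqrt d)\}.$$
*Moreover, with probability at least $1-1/(2N)$, all pairs of data points satisfy*
$$\sum_{p=0}^\beta\|v_p(x)-v_p(y)\|^2\lesssim\beta\min\{1,K^2s^2\}.\tag{3}$$

*Proof.* **Curvature.** Assume first that $\sigma\in C^2$. Let $a_p=\partial g/\partial h_p$, so that $b_p=\sigma'(z_p)\odot a_p$ and $a_{p-1}=W_p^\top b_p$, where $\odot$ is the entrywise product. The Jacobians with respect to $x\in\mathbb R^d$ satisfy
$$Db_p=\operatorname{diag}(\sigma'(z_p))W_{p+1}^\top Db_{p+1}+\operatorname{diag}(\sigma''(z_p)\odot a_p)\,Dz_p,$$
with the first term absent at the last layer. Since $\|Dz_p\|\le1$ and $\|a_p\|\le1$,
$$\|Db_p\|_F\le\sum_{j\ge p}\|\sigma''(z_j)\odot a_j\|\le\beta+1.$$

Suppose also that $|\sigma'''|\le1$. Expanding $\sigma'(t\pm\sigma''(t))$ around $t$ and using $|\sigma'|\le1$ gives
$$\sigma''(t)^2\le2(1-|\sigma'(t)|)\le2(1-\sigma'(t)^2).$$
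Thus $\|\sigma''(z_j)\odot a_j\|^2\le2(\|a_j\|^2-\|b_j\|^2)$. These bounds sum to at most 2, because $\|a_{j-1}\|\le\|b_j\|$. By Cauchy–Schwarz, $\|Db_p\|_F\le K$ in this case too.

**Mean features.** The same argument applies to the truncated network with output $\phi=\langle u,h_p\rangle$, for any unit vector $u$. Its input gradient is $W_0^\top$ times its first backward vector, so $\|\nabla^2\phi\|_F\le K$. This Hessian has rank at most $\operatorname{rank}W_0\le\omega^2d$. Hence $|\Delta\phi|\le K\omega\sqrt d$.

By the divergence theorem, $\frac{d}{dt}\mathbb E\,\phi(tx)$ equals $t/d$ times the average of $\Delta\phi$ over the ball of radius $t$. Since $\phi(0)=0$, integration gives $|\mathbb E\phi|\le K\omega/(2\sqrt d)$. Together with $\|\mu_p\|\le\omega$, this proves the first claim.

**Backward signals.** The stacked vector $b=(b_0,\dots,b_\beta)$ has $\|Db\|_F\le K\sqrt{\beta+1}$. It is Lipschitz with this constant, and the Poincaré inequality gives $\mathbb E\|b-\mathbb Eb\|\lesssim K\sqrt{\beta/d}$.

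These two bounds, and the bound on $\mu_p$, extend to every regular $\sigma$. Indeed, mollifying $\sigma$ and subtracting the value at zero preserves regularity, and the resulting $h_p,b_p$ converge uniformly on the sphere.

The function $\zeta$ is $C$-Lipschitz on the sphere. Apply lemma B.1 to $\|b-\mathbb Eb\|$ and to $\zeta$. With the stated probability, every data point has $\|b(x)-\mathbb Eb\|\lesssim K\sqrt\beta\,s$ and $|\zeta(x)-\mathbb E\zeta|\lesssim s$. The sum in (3) is then at most $C\beta K^2s^2$. It is also at most $16(\beta+1)$. ∎

### A.2 Proof of theorem 1

Work on the events of lemmas A.1 and A.2. We have $\|\mu_p\|\le M$ and $\|v_p\|\le2$. Any two vectors satisfy $\langle v,v'\rangle\ge-\frac14\|v-v'\|^2$. Therefore (1) and (2) give
$$\begin{aligned}\langle\nabla f_x,\nabla f_y\rangle&\ge\sum_{p=1}^\beta\|\mu_{p-1}\|^2\langle v_p(x),v_p(y)\rangle-C\Gamma_1\\&\ge-\frac14\max_p\|\mu_p\|^2\sum_p\|v_p(x)-v_p(y)\|^2-C\Gamma_1.\end{aligned}\tag{4}$$
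By (3), this is at least $-C(\Gamma_1+\Gamma_2)$. ∎

### A.3 Proof of theorem 2

We build four networks. In each, $g\ge0$, so $\zeta\ge1/2$ and it suffices to make $H$ negative.

A *chain* is a sequence of single neurons in consecutive layers, joined by weights equal to one. Unspecified weights are zero. Put $k=\min\{d-1,\lfloor(\ell-1)/2\rfloor\}$, so that $\omega^2d/3\le k\le\omega^2d$. Every network below has width at most $2k+1\le\ell$. Its weight matrices consist of blocks of norm at most one on disjoint rows and columns, so the weights are small. Each conclusion holds with probability at least $0.9$.

**Network 1: confusion $\gtrsim s$.** Use one chain that receives no input and ends at the output neuron. Then $g=0$, and each $b_p$ is the coordinate vector of the chain. Even after adding neurons that are not connected to this chain,
$$H(x,y)=\langle x,y\rangle+\sum_{p<\beta}\langle h_p(x),h_p(y)\rangle.$$
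With no added neurons, $H=\langle x,y\rangle$. Apply lemma B.4 to all $d$ coordinates, with $w_j=|x_jy_j|$ and $w=1/(4d)$. It gives a pair with $\langle x,y\rangle\le-cs$.

**Network 2: confusion $\gtrsim\beta\omega\min\{\omega,s\}$ when $\beta\le\sqrt d$.** For each $j\le k$, add to network 1 a pair of neurons in every hidden layer. The first pair has preactivations $(x_j,-x_j)/\sqrt2$. Consecutive pairs are joined by $\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$.

Let $\sigma_o$ and $\sigma_e$ be the odd and even parts of $\sigma$. Preactivations $(t,-t)$ become $(\sigma_o(t),-\sigma_o(t))$ in the next layer. For two inputs with preactivations $(t,-t)$ and $(t',-t')$, the pair contributes
$$2\sigma_o(t)\sigma_o(t')+2\sigma_e(t)\sigma_e(t')$$
to the feature inner product. The function $\sigma_o$ is increasing. For $t\ge0$, we have $0\le\sigma_e(t)\le t^2/4$ and $\sigma_o(t)=t-\sigma_e(t)$. Hence
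$$H(x,y)\le\sum_{j\le d}w_j\operatorname{sign}(x_jy_j)+\frac{\beta}{32}\sum_{j\le k}x_j^2y_j^2,$$
where
$$w_j=|x_jy_j|+2\cdot\mathbf 1_{j\le k}\sum_{p=1}^\beta\sigma_o^p(|x_j|/\sqrt2)\,\sigma_o^p(|y_j|/\sqrt2).$$

For $t=(8d)^{-1/2}$ and $p\le\beta\le\sqrt d$, we have $\sigma_o^p(t)\ge t-pt^2/4\ge t/2$. So lemma B.4 applies with $w=\beta/(16d)$. It gives a pair with
$$H(x,y)\le-c\frac\beta d\sqrt{k\min\{k,\log N\}}+\frac{4\beta k}{d^2}.$$
The positive term is at most $C/\sqrt d$ times the magnitude of the negative one. This proves the claim.

**A signal branch for networks 3 and 4.** Let $n=\lfloor\beta/3\rfloor$, $q=\beta-n$ and $\lambda=\min\{1,1/(\beta s)\}$.

- A chain in layers $0,\dots,q-1$ starts from the preactivation $\lambda x_d$ and outputs $u(x)=\sigma^q(\lambda x_d)$.
- Two chains in layers $q,\dots,\beta-1$ start from the preactivations $\pm u/\sqrt2$. Each feeds the output neuron with weight $1/\sqrt2$.

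Thus $g=\psi_n(u/\sqrt2)/\sqrt2\ge0$, and $\theta:=\partial g/\partial u=\psi_n'(u/\sqrt2)/2$. All other neurons will lie in layers $0,\dots,q-2$ and will not be connected to this branch.

By lemma B.3, there are data points $x,y$ with $x_1,y_1,x_d,-y_d\in[s/4,s]$. For these points, the preactivations of the first chain have magnitude at most $\lambda s\le1/\beta$. Its slopes therefore equal one at $x$, and their product is at least $1/e$ at $y$. Lemma B.2 gives $u(x)\ge\lambda s/8$ and $u(y)\le-\lambda s/8$, and then
$$A:=-\theta(x)\theta(y)\gtrsim\min\{1,\beta^2s^2\}.$$

For $p<q$, it follows that $\langle b_p(x),b_p(y)\rangle=-A\pi_p$ with $\pi_p\in[1/e,1]$. For $p\ge q$, the entries of $b_p$ are positive, while $h_{p-1}(x)$ and $h_{p-1}(y)$ have opposite signs in each coordinate. Those terms of (1) are negative, so
$$H(x,y)\le-A\sum_{p=0}^{q-1}\pi_p\langle h_{p-1}(x),h_{p-1}(y)\rangle.\tag{$*$}$$

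**Network 3: confusion $\gtrsim\beta s^2$ when $\beta s\ge C_1$.** Add to the signal branch a chain in layers $0,\dots,q-2$ that starts from $x_1$. In these layers, $\langle h_p(x),h_p(y)\rangle\ge s^2/16-\beta^{-2}$. By (2), $|\langle x,y\rangle|\le Cs$. For a sufficiently large constant $C_1$, the sum in $(*)$ is at least $c\beta s^2$, and $A\gtrsim1$.

**Network 4: confusion $\gtrsim\Gamma_2$ when $\beta M^2\ge C_1\Gamma_1$.** Add to the signal branch the following *mean branch*. It has $2k$ chains in layers $0,\dots,n-1$, starting from $\pm x_j/\sqrt2$ for $j\le k$. Each feeds, with weight $(2k)^{-1/2}$, a single chain in layers $n,\dots,q-2$. That chain carries, unchanged, the nonnegative value
$$B(x)=\frac1{\sqrt{2k}}\sum_{j\le k}\psi_n(x_j/\sqrt2).$$
By lemmas B.2 and B.3,
$$\mathbb EB\gtrsim\sqrt{k/d}\,\min\{1,\beta/\sqrt d\}\gtrsim M.$$
Hence $\|\mu_p\|\gtrsim M$ for $n\le p\le q-2$, which is at least $\beta/4$ layers. By (2), the sum in $(*)$ is at least $c\beta M^2-C\Gamma_1$. For sufficiently large $C_1$, this gives $H(x,y)\le-c\Gamma_2$.

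**Choosing a network.** Let $\Lambda$ be the largest of the four bounds whose conditions hold. Networks 1 and 3 give $\Lambda\gtrsim s+\beta s^2$. We claim that also $\Lambda\gtrsim\beta\omega s$. This is immediate if $\omega\le s$, so let $\omega>s$.

- If $\beta\le\sqrt d$, network 2 gives the claim.
- If $\beta>\sqrt d$, then $\beta s>1$, $\Gamma_2=\beta M^2=\beta\omega^2$ and $\Gamma_1\le3\beta\omega s$. Either network 4 applies and gives the claim, or $\omega<3C_1s$ and $\beta\omega s\lesssim\beta s^2$.

Thus $\Lambda\gtrsim\Gamma_1$. Finally, either network 4 applies or $\Gamma_2\le\beta M^2<C_1\Gamma_1$. In both cases, $\Lambda\gtrsim\Gamma_2$. ∎

### A.4 Proof of theorem 3

In this subsection, $M=\min\{1,\beta/\sqrt d\}$, and primes on network quantities refer to $W'$.

**Upper bound.** Let $r_p=\|W_p'-W_p\|$. Then $\sum_pr_p\le r\sqrt{\beta+1}\le\sqrt2$. Products of the norms $\|W_p'\|$ are at most $e^{\sqrt2}$, so $h_p',a_p',b_p',\zeta'$ are bounded by absolute constants. Consequently,
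$$\|z_p'-z_p\|\le\|z_{p-1}'-z_{p-1}\|+Cr_p,$$
$$\|b_p'-b_p\|\le\|b_{p+1}'-b_{p+1}\|+Cr_{p+1}+C\|z_p'-z_p\|,$$
where terms with indices out of range are zero. Summing these recursions gives
$$\|h_p'-h_p\|\lesssim r\sqrt\beta,\qquad\|v_p'-v_p\|\lesssim r\beta^{3/2},\tag{5}$$
for all unit inputs and all $W'\in\mathcal B_r$. On the events of lemmas A.1 and A.2, we therefore have, uniformly over the ball,
$$\sum_{p<\beta}\big|\langle h_p'(x),h_p'(y)\rangle-\|\mu_p\|^2\big|\lesssim\beta\rho\tag{6}$$
and
$$\sum_p\|v_p'(x)-v_p'(y)\|^2\lesssim\beta\min\{1,\beta^2\rho^2\}.$$
Here $\mu_p$ is still the mean at the center $W$. The calculation (4) proves part 1.

**Simulating linear neurons.** Let $\sigma$ be regular with $\sigma'(0)=1$. Given a network in which some hidden neurons are linear, replace each of them by $J$ neurons with activation $\sigma$.

Let $U_p$ be the isometry that sends the coordinate vector of each replaced neuron to the normalized all-ones vector on its copies, and keeps the other coordinates. Use the weights $U_pW_pU_{p-1}^\top$. This map preserves operator norms and Frobenius distances.

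The new network has the same $g$ and $H$ as the original network with each linear activation replaced by $\sqrt J\sigma(t/\sqrt J)$. As $J\to\infty$, this activation converges to the identity in $C^1$ on compact sets. The gradient inner products therefore converge uniformly over unit inputs and over $\mathcal B_r$. So we may use linear neurons in lower bounds. The proof of (6) applies to such mixed networks without change.

**Lower bound.** If $r\sqrt\beta\le s$, use theorem 2 with $\ell=d$. Otherwise let $\delta=r/\sqrt\beta$, so that $\rho/2\le\beta\delta\le1$. With probability at least $1-2^{1-N}$, some pair of data points has $\langle x,y\rangle\le0$. Almost surely $x\ne-y$.

For the first term of $\Gamma(r)$, take the linear network with $W_0x=(x,0)$, identity matrices $W_1,\dots,W_{\beta-1}$, and output equal to the last coordinate. Let $e=(x+y,0)/\|x+y\|$, and set $W_p'=I-\delta ee^\top$ for $1\le p<\beta$. Then $W'\in\mathcal B_r$. The output and the backward vectors are unchanged, while
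$$\langle h_p'(x),h_p'(y)\rangle=\frac{(1-\delta)^{2p}\|x+y\|^2-\|x-y\|^2}{4}\le-\frac{1-(1-\delta)^{2p}}2\le-\frac{p\delta}4.$$
Summing over $p<\beta$ gives confusion $\gtrsim\beta^2\delta\gtrsim\beta\rho$. This proves part 2 unless $M^2\ge C_2\rho$, where $C_2$ is a large constant.

In that remaining case, take network 4 with $k=d-1$ and $\lambda=0$. Make the first chain of its signal branch linear, and add $d$ linear chains that copy the input through layers $0,\dots,n-1$.

Now let $e=(x-y)/\|x-y\|$. To form $W'$, add to each of $W_1,\dots,W_n$ the weights $\delta e^\top$ from the copied input to the signal neuron. The distance moved is $\delta\sqrt n\le r$, and
$$u(x)=-u(y)=n\delta\|x-y\|/2\gtrsim\rho.$$

For $p<q$, the vector $b_p'$ is $\theta$ times a vector that does not depend on the input. That vector has squared norm $\pi_p=1+\delta^2\max\{n-p,0\}^2\in[1,2]$. So $(*)$ holds at $W'$, and lemma B.2 gives $A\gtrsim\min\{1,\beta^2\rho^2\}$. By (2) and (6), the sum in $(*)$ is at least $c\beta M^2-C\beta\rho\gtrsim\beta M^2$.

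This network attains the second term of $\Gamma(r)$. Choosing the better of the two networks proves part 2. ∎

### A.5 Proofs of theorems 4 and 5

*Proof of theorem 4.* If $\sigma$ is odd, each $h_p$ is odd and $\mu_p=0$. Then (4) gives $\eta(W)\lesssim\Gamma_1\le3\beta s$.

In the second case, use the smaller value of $K$ in lemma A.2. The additional term in (4) is at most
$$C\,\frac\beta d\,\beta\min\{1,\beta s^2\}\le C\,\frac{\beta^{3/2}}d\,\beta s\le C\beta s.$$

For the converse, the unperturbed linear network of section A.4 has $H=(\beta+1)\langle x,y\rangle$. As shown for network 1, some pair has $\langle x,y\rangle\le-cs$. Simulating the linear neurons finishes the proof. ∎

*Proof of theorem 5.* Let $m=1$ for ReLU and $m=\lceil8\sqrt d\rceil$ for ELU, and put $q=\beta-2m$. All square matrices are the identity except
$$W_q=\operatorname{diag}(1,1,-1,1,\dots,1),\qquad W_{q+m}=\begin{pmatrix}\frac12&-\frac12&\frac1{\sqrt2}\\-\frac12&\frac12&\frac1{\sqrt2}\\\frac1{\sqrt2}&\frac1{\sqrt2}&0\end{pmatrix}\oplus I.$$
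The output weights are $W_\beta=(1,1,0,\dots,0)/\sqrt2$.

Let $t=d^{-1/2}$. Say that $x$ has the first type if $x_2,x_3\ge t$ and $x_1\ge x_2+t$. The second type is defined by exchanging coordinates 1 and 2. Each type has probability at least $c$ for large $d$, since $\sqrt d(x_1,x_2,x_3)$ converges in law to a standard Gaussian. For a large constant $N_0$, both types occur among the first $N_0$ data points with probability at least $0.99$.

**Backward signals.** Let $x$ have the first type. By lemma B.2, layers $q,\dots,q+m-1$ map the third preactivation $-x_3$ to a value in $[-t/4,0]$, with slope $\delta_3\in[0,1/9]$.

At layer $q+m$, the first preactivation therefore exceeds $t/4$, and the second is at most $-t/2$. The last $m$ hidden layers preserve the first. They map the second into $[-t/4,0]$, with slope $\delta_2\in[0,1/5]$. Hence $z_\beta>0$.

For ReLU, the same statements hold with $\delta_2=\delta_3=0$. The only neurons with zero preactivation have no path to the output, so the value assigned to $\sigma'(0)$ is irrelevant.

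For every $p<q$, we obtain
$$b_p(x)=\frac1{\sqrt2}\Big(\frac{1-\delta_2}2,\,-\frac{1-\delta_2}2,\,-\frac{\delta_3(1+\delta_2)}{\sqrt2},\,0,\dots,0\Big).$$
For $y$ of the second type, the same formula holds with its own slopes and with the first two coordinates exchanged. Thus $\langle b_p(x),b_p(y)\rangle$ has the same value for all $p<q$, and this value is at most $-1/8$.

**Features.** For $m-1\le p<q$, each coordinate of $\mu_p$ equals $\frac12\mathbb E\psi_{p+1}(x_1)$. By lemmas B.2 and B.3, this is at least $c/\sqrt d$. (For ReLU, $\psi_{p+1}$ is the absolute value.) Hence $\|\mu_p\|\ge c$.

Apply lemma A.1 to the first $N_0$ points, and bound each of the last $2m+1$ terms of (1) by one. For large $d$ and $\beta\ge Cm$,
$$H(x,y)\le-\frac18\Big(c(\beta-3m)-C\beta\sqrt{\tfrac{\log N_0}d}\Big)+2m+1\le-c'\beta.$$
Both conclusions follow, because $\zeta(x),\zeta(y)\ge1/2$ and $H(x,x),H(y,y)\le\beta+1$. ∎

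### A.6 Proof of proposition 6

For part 1, the first inequality in (4) does not use continuity of the labels. With $\|v_p\|\le2$, it gives $\eta(W)\lesssim\Gamma_1+\beta M^2$.

Theorem 2 supplies the matching lower bound unless $\beta M^2\ge C_1\Gamma_1$. In that case, add the mean branch to network 1 and take $\mathcal C(x)=\operatorname{sign}(x_1)$. By (2), every pair has $H\ge c\beta M^2-C\Gamma_1\gtrsim\beta M^2$. Since $g=0$, points with opposite labels have $\zeta(x)\zeta(y)\le-1/4$. Such a pair exists with probability $1-2^{1-N}$.

For part 2, take hidden layers of width $\ell$, all weights zero, and $\mathcal C(x)=(1+x_1)/2$. Every neuron outputs $1/2$, and the only nonzero backward vector is $b_\beta=1/4$. Hence $H=\ell/64$ and $\zeta(x)=-x_1/2$. The gradient inner product is $\ell x_1y_1/256$, and lemma B.3 gives a pair with $x_1y_1\le-s^2/16$. ∎

## B Technical lemmas

We use two standard facts about a uniform point $x$ on the sphere (Ledoux, 2001).

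- *Concentration:* a real $L$-Lipschitz function $G$ satisfies $\Pr[|G-\mathbb EG|>Lt]\le2e^{-cdt^2}$ for all $t\ge0$.
- *Poincaré inequality:* a $C^1$ map $V$ from $\mathbb R^d$ to a Euclidean space satisfies $\mathbb E\|V-\mathbb EV\|^2\le\mathbb E\|DV\|_F^2/(d-1)$.

**Lemma B.1.** *If $G$ is $L$-Lipschitz, then $\mathbb E|G-\mathbb EG|\le CL/\sqrt d$ and $\Pr[|G-\mathbb EG|>CLs]\le N^{-6}$.*

*Proof.* Integrate the concentration bound for the first claim. For the second, take $t=Cs$ if $s<1$, and use $|G-\mathbb EG|\le2L$ if $s=1$. ∎

**Lemma B.2.** *For the ELU, $t>0$ and $n\ge1$,*
$$\frac t{1+nt}\le-\sigma^n(-t)\le\frac t{1+nt/2},\qquad0<(\sigma^n)'(-t)\le\frac1{1+nt}.$$
*Consequently, the even function $\psi_n$ satisfies $\psi_n(t)\ge\frac13\min\{t,nt^2\}$ and $\psi_n'(t)\ge\frac12\min\{1,nt\}$.*

*Proof.* Let $t_j=-\sigma^j(-t)$, so that $t_{j+1}=1-e^{-t_j}$. The identities
$$\frac1{1-e^{-a}}=\frac12+\frac12\coth\frac a2=1+\frac1{e^a-1}$$
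show that $1/t_j+1/2\le1/t_{j+1}\le1/t_j+1$. This proves the first pair of bounds. Next,
$$(\sigma^n)'(-t)=\prod_{j<n}e^{-t_j}\le\prod_{j<n}\frac1{1+t_j}\le\prod_{j<n}\frac{1+jt}{1+(j+1)t}=\frac1{1+nt}.$$
Since $\sigma^n(t)=t$, we get $\psi_n(t)\ge nt^2/(2+nt)$ and $\psi_n'(t)\ge nt/(1+nt)$. ∎

**Lemma B.3.** *Each coordinate satisfies $\Pr[|x_j|\ge1/(2\sqrt d)]\ge3/16$. For large $d,N$, with probability at least $0.99$, each of the four sign patterns of $(x_1,x_d)$ occurs at a data point with $|x_1|,|x_d|\in[s/4,s]$.*

*Proof.* The first claim is the Paley–Zygmund inequality, with $\mathbb Ex_j^2=1/d$ and $\mathbb Ex_j^4\le3/d^2$.

The vector $(x_1,x_d)$ has a uniform angle, independent of its length $R$, and $\Pr[R\ge t]=(1-t^2)^{(d-2)/2}$. Let $P=\Pr[R\ge s/2]$. Then $P\ge e^{-ds^2/6}\ge N^{-1/6}$, and $P\le1/2$ for large $d,N$. Also $\Pr[R\ge s]\le P^4$, because $1-s^2\le(1-s^2/4)^4$. So $R\in[s/2,s]$ with probability at least $P/2$.

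If in addition the angle lies in the middle third of a given quadrant, both coordinates have magnitude in $[s/4,s]$. Each data point thus realizes a given pattern with probability at least $N^{-1/6}/24$. The claim follows by independence. ∎

**Lemma B.4.** *Let $1\le k\le d$. For $j\le d$, let $w_j\ge0$ be a function of $(|x_j|,|y_j|)$. Suppose that $w_j\ge w$ whenever $j\le k$ and $|x_j|,|y_j|\ge1/(2\sqrt d)$. For large $N$, with probability at least $0.99$, some pair of distinct data points satisfies*
$$\sum_{j\le d}w_j\operatorname{sign}(x_jy_j)\le-cw\sqrt{k\min\{k,\log N\}},\qquad\sum_{j\le k}x_j^2y_j^2\le\frac{120k}{d^2}.$$

*Proof.* Fix a pair. Call $j\le k$ *good* if $|x_j|,|y_j|\ge1/(2\sqrt d)$, and let $G$ be the number of good indices. By lemma B.3, $\mathbb EG\ge k/30$. Since $G\le k$, this gives $\Pr[G\ge k/60]\ge1/60$. By Markov's inequality, the second required bound fails with probability at most $1/120$. So it holds together with $G\ge k/60$ with probability at least $1/120$.

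Condition on absolute values of the coordinates for which both hold. The signs remain independent and uniform. Partition $\{1,\dots,d\}$ into $T=\min\{G,\lfloor(\log N)/5\rfloor\}$ blocks, each containing at least $G/(2T)$ good indices.

The signed sum $S$ over a block has $\mathbb ES^2\ge w^2G/(2T)$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. By Paley–Zygmund and symmetry,
$$\Pr\Big[S\le-\tfrac w2\sqrt{G/(2T)}\Big]\ge\frac3{32}.$$
All blocks satisfy this simultaneously with probability at least $(3/32)^T\ge N^{-1/2}$. Their total is then at most $-\frac w2\sqrt{GT/2}$, which gives the first required bound.

One pair therefore succeeds with probability at least $N^{-1/2}/120$. Using $\lfloor N/2\rfloor$ disjoint, and hence independent, pairs proves the lemma. ∎
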